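\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\XX}{\mathsf{X}}
\newcommand{\YY}{\mathsf{Y}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\algbox}[1]{\par\bigskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\bigskip}

\begin{document}

\title{Purely primal iteration complexity of four-operator splitting for solving monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study splitting methods for monotone inclusions with two set-valued operators, a Lipschitz continuous operator and a cocoercive operator. The known complexity bounds for Douglas-Rachford type methods, including those of Alves and Geremia, require a dual solution. They grow polynomially with its norm $R$, and they are best for a stepsize that depends on $R$. We show that this dependence can be removed almost entirely. Given a primal radius $d$, our method finds a pointwise certificate with infeasibility $\rho$ and gap $\epsilon$ in
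\[
\OO\big(N+\sqrt N\,\log\log (dR/\epsilon)\big)
\quad\text{iterations, where}\quad N\asymp 1+d/\rho+Ld^2/\epsilon
\]
and $L$ is the Lipschitz constant of the single-valued part. No constraint qualification is needed: if there is no dual solution, $R$ can be the size of the operators at any feasible point. We also prove that every deterministic method needs $\Omega(N+\log\log(dR/\epsilon))$ oracle calls. Hence the method is optimal up to a constant factor unless $dR/\epsilon$ is doubly exponential in $\sqrt N$, and the double logarithm cannot be avoided. The main tool is a procedure that tests $m$ stepsizes simultaneously, at the oracle cost of a single run as long as $\log m\leq\sqrt N$.
\end{abstract}

\section{Introduction}

Let $\HH$ and $\GG$ be real Hilbert spaces. This paper is about the \emph{four-operator monotone inclusion problem} (MIP)
\begin{align}\label{eq:mip}
0\in K^*A(Kz)+C(z)+F_1(z)+F_2(z).
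\end{align}
Here $A$ and $C$ are maximal monotone and are accessed through their resolvents, $K:\HH\to\GG$ is linear, $F_1$ is monotone and Lipschitz continuous, and $F_2$ is cocoercive (see Subsection \ref{sec:not}). We write
\[
F:=F_1+F_2,\qquad B:=C+F,
\]
and we take the origin as the starting point. For $K=I$, problem \eqref{eq:mip} is the one treated by Alves and Geremia \cite{AG}. If also $F=0$, it is the problem solved by the Douglas-Rachford splitting (DRS) method \cite{LM}. A general $K$ covers linear constraints and sums of any finite number of set-valued operators.

Alves and Geremia call their algorithm purely primal, because it introduces no extra variables. Its complexity bounds, however, depend on a dual solution. We ask whether \eqref{eq:mip} has a purely primal \emph{complexity}.

\subsection{The multiplier and the stepsize}

A \emph{multiplier} for a solution $x^*$ of \eqref{eq:mip} is a vector $a^*\in A(Kx^*)$ with $-K^*a^*\in B(x^*)$. For $K=I$, the DRS method with stepsize $\gamma$ has the fixed points $x^*-\gamma a^*$. The bounds of \cite{AG} are expressed through the distance $d_{0,\gamma}$ to these points. Apart from logarithmic terms, the ergodic bound for tolerances $\rho$ and $\epsilon$ is
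\begin{align}\label{eq:old}
\OO\left(\frac{d_{0,\gamma}}{\rho}+\frac{d_{0,\gamma}^2}{\gamma\epsilon}\right).
\end{align}
Suppose that the pair $(x^*,a^*)$ is unique, and that $x^*$ and $a^*$ are orthogonal with norms $d$ and $R$. Then $d_{0,\gamma}^2=d^2+\gamma^2R^2$. The second term in \eqref{eq:old} is at least $2dR/\epsilon$, with equality only for $\gamma=d/R$.

A bound on the primal variable is often part of the model, but a bound on the multiplier rarely is. The multiplier can be arbitrarily large when the domains of the operators meet at a small angle. Without a constraint qualification it may not exist, even for a semidefinite program with an optimal solution. So the bound \eqref{eq:old} may be very large or void, and its best stepsize is unknown.

\subsection{The main contributions of this work}\label{sec:contr}

Fix a radius $d>0$ and tolerances $\rho,\epsilon>0$. We say that $(x,y,a,b)$ is a \emph{$(\rho,\epsilon)$-solution} of \eqref{eq:mip} if
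\begin{align}\label{eq:crit}
a\in A(y),\quad b\in B(x),\quad \norm{Kx-y}\leq\rho,\quad
\max_{\norm{u}\leq d}\big\{\inner{a}{y-Ku}+\inner{b}{x-u}\big\}\leq\epsilon.
\end{align}
The inclusions are exact, so this is a pointwise criterion. In convex minimization it implies the usual guarantee: the constraint is violated by at most $\rho$, and the objective exceeds its optimal value on the ball by at most $\epsilon$. Like that guarantee it is one-sided, and the maximum in \eqref{eq:crit} may be negative.

Let $\norm K\leq1$, let $L$ be a Lipschitz constant of $F$, and set
\begin{align}\label{eq:N}
N:=\max\left\{2,\frac{16d}{\rho},\frac{4Ld^2}{\epsilon}\right\},\qquad
\Lambda:=\ln\ln\left(16+\frac{dR}{\epsilon}\right).
\end{align}
The number $R$ can be the norm of a multiplier for a solution in the ball. It can also be the size of the operators at any nearly feasible point of the ball; see \eqref{eq:R}. We prove the following results.

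\begin{enumerate}
\item A $(\rho,\epsilon)$-solution can be computed with
\begin{align}\label{eq:new}
\OO\big(N+\sqrt N\,\Lambda\big),\quad\text{and hence with}\quad \OO\big(N+\Lambda^2\big),
\end{align}
evaluations of the resolvents and of $F_1$, $F_2$, $K$ and $K^*$ (Theorem \ref{th:main} and Corollary \ref{cor:unknown}). Neither a multiplier nor a solution has to exist.

\item If there is a solution in the ball with multiplier $a^*$, the same output has residuals
\[
\norm{Kx-y}=\OO(d/N),\qquad \norm{K^*a+b}=\OO(\norm{a^*}/N+\epsilon/d).
\]
For $F=0$, and up to the last term, these are the rates of accelerated splitting with the ideal stepsize $d/\norm{a^*}$. The method does not know $\norm{a^*}$.

\item For $\rho\leq d/8$, every deterministic method needs $\Omega(N+\Lambda)$ oracle calls, even if it may change the stepsize at every call (Theorem \ref{th:lower}). Thus \eqref{eq:new} is optimal whenever $\Lambda=\OO(\sqrt N)$, and no bound can be completely independent of $R$.
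\end{enumerate}

The upper bound rests on two facts. The first is that a good stepsize can be recognized without reference to a multiplier: it is one for which a certain regularized solution has norm of order $d$. Testing one stepsize costs $\OO(N)$ iterations, whatever its value. Bisection over $m$ candidates therefore costs $\OO(N\log m)$.

The second fact, which is the core of the paper, is that all the tests can share their oracle calls. Algorithm \ref{alg:all} completes $m$ tests in $\OO(N+\sqrt N\log m)$ iterations. In this sense, tuning the stepsize costs only a constant factor.

\subsection{Most related works}

Ergodic bounds for the DRS method and the ADMM were proved in \cite{HY,MS13}, and in \cite{AG} for inexact steps and four operators. Pointwise bounds of the same order were obtained up to a logarithm by regularization \cite{AMS}, and then by anchoring \cite{Kim,LK,COZ}; see \cite{YLHLT} for recent inexact versions. Applied to \eqref{eq:mip}, these results bound the infeasibility through the distance to a primal-dual solution. Convergence without a multiplier was studied in \cite{Mal,RLY}, and adaptive stepsize rules with convergence guarantees appear in \cite{HYW,LT}. We know of no earlier bound for \eqref{eq:mip} that is linear in $1/\rho$ and less than polynomial in $R$.

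In convex minimization, level-set methods \cite{ABDFR,ZCXZ} compute nearly feasible, superoptimal points without a bound on the multiplier. They solve logarithmically many subproblems, and they use function values or level sets, which have no analogue in \eqref{eq:mip}. The lower bounds of \cite{OX} on the objective error do contain the multiplier. They concern the absolute value of that error, so they do not conflict with \eqref{eq:new}.

Several ingredients of our method are known. Bisection on the stepsize at a doubly logarithmic cost is used in \cite{MS12,CH}. Turning two resolvent evaluations into a separating half-space is the principle of projective splitting \cite{ES,JE}, and the forward correction is Tseng's \cite{Tse}. Running one learner per stepsize on a shared oracle, with tilted exponential weights, is the idea behind MetaGrad \cite{EK}. Querying a weighted median is classical in binary search with errors \cite{RMKWS}. Algorithm \ref{alg:fixed} is the method of \cite{LK,COZ}, and the first two lower bounds in Theorem \ref{th:lower} use standard chain constructions \cite{NY,WS,PR}. The new parts are Algorithm \ref{alg:all} and its analysis, the bound \eqref{eq:new}, and the doubly logarithmic lower bound.

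\section{Preliminaries and background materials}

\subsection{General notation and assumptions}\label{sec:not}

We write $J_T:=(I+T)^{-1}$ for the resolvent of a maximal monotone operator $T$. For a closed convex set $Z$, $P_Z$ is the projection and $N_Z$ is the normal cone. We put $t_+:=\max\{t,0\}$, and $\HH\times\GG$ carries the product inner product. Standard facts on monotone operators can be found in \cite{BC}. We assume:
\begin{itemize}
\item[(A1)] $A$ and $C$ are maximal monotone on $\GG$ and $\HH$, respectively, and $K$ is linear with $\norm K\leq1$.
\item[(A2)] $F$ is monotone and $L$-Lipschitz continuous, $L\geq0$, on a closed convex set $\Omega\supset\dom C$.
\item[(A3)] $\inf\{\norm{Kx-y}\;|\;x\in\dom C,\ \norm x\leq d,\ y\in\dom A\}=0$.
\end{itemize}
The bound on $\norm K$ is a normalization. If $F_1$ is monotone and $L_1$-Lipschitz continuous on $\Omega$ and $F_2$ is $\eta$-cocoercive, as in \cite{AG}, then (A2) holds with $L=L_1+1/\eta$. Under (A1) and (A2), the operator $B=C+F$ is maximal monotone \cite[Proposition A.1]{MS11}. Assumption (A3) asks only for feasibility in a limiting sense.

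We call $R\geq0$ \emph{admissible} if there exist $a\in A(y)$ and $b\in B(x)$ with
\begin{align}\label{eq:R}
\norm x\leq d,\qquad \norm{Kx-y}\leq d/N,\qquad \norm a+\norm{K^*a+b}\leq R.
\end{align}
By (A3), admissible numbers exist. If \eqref{eq:mip} has a solution of norm at most $d$ with multiplier $a^*$, then $R=\norm{a^*}$ is admissible.

Each iteration of Algorithms \ref{alg:fixed} and \ref{alg:all} uses one resolvent of $A$, one resolvent of $C$, two evaluations of $F$, one projection onto $\Omega$, and a bounded number of products with $K$ and $K^*$. There are no inner iterations.

\subsection{The regularization path}

For $\gamma>0$, consider the operator on $\HH\times\GG$ given by
\[
T_\gamma(p,q):=\big(\gamma B(p)+K^*q\big)\times\big((\gamma A)^{-1}(q)-Kp\big).
\]
It is maximal monotone, being the sum of a maximal monotone operator and a bounded skew operator \cite{BAC}. We have $v\in T_\gamma(w)$ if and only if
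\begin{align}\label{eq:graph}
w=(x,\gamma a),\quad v=\big(\gamma(K^*a+b),\,y-Kx\big)\quad\text{with}\quad a\in A(y),\ b\in B(x).
\end{align}
Fix $\mu\in(0,1/2]$. Let $w_\gamma$ be the unique zero of $T_\gamma+\mu I$, and let
\[
r(\gamma):=\norm{w_\gamma}.
\]
To compare different stepsizes we use the monotone operator $M(x,y):=B(x)\times A(y)$ and the linear maps
\[
\XX(p,q):=(p,\;Kp-\mu q),\qquad \YY(p,q):=(-K^*q-\mu p,\;q).
\]
None of these three depends on $\gamma$.

\begin{lemma}\label{lm:path}
The following hold:
\begin{itemize}
\item[\emph{(a)}] $\XX^*\YY=\YY^*\XX=-\mu I$, and $\norm\XX,\norm\YY\leq3/2$;
\item[\emph{(b)}] $\YY w_\gamma\in\gamma M(\XX w_\gamma)$;
\item[\emph{(c)}] $r(\gamma)\leq r(\gamma')\leq(\gamma'/\gamma)\,r(\gamma)$ whenever $\gamma\leq\gamma'$;
\item[\emph{(d)}] if $v\in T_\gamma(w)$, then $r(\gamma)^2\leq\norm w^2+\norm v^2/\mu^2$.
\end{itemize}
\end{lemma}
\begin{proof}
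(a) In $\inner{\YY w}{\XX w'}$ the terms containing $K$ cancel, leaving $-\mu\inner{w}{w'}$. By the Cauchy-Schwarz inequality, $\norm{\XX w}^2$ and $\norm{\YY w}^2$ are at most $(2+\mu^2)\norm w^2\leq\frac94\norm w^2$.

(b) Put $w=w_\gamma$ and $v=-\mu w_\gamma$ in \eqref{eq:graph}. This gives $\XX w_\gamma=(x,y)$ and $\YY w_\gamma=\gamma(b,a)$.

(c) By (b), the monotonicity of $M$ and (a), we have
$\inner{w_\gamma/\gamma-w_{\gamma'}/\gamma'}{w_\gamma-w_{\gamma'}}\leq0$. Expanding and using the Cauchy-Schwarz inequality, we get
\[
\big(r(\gamma')-r(\gamma)\big)\big(r(\gamma')/\gamma'-r(\gamma)/\gamma\big)\leq0 .
\]
So $r(\gamma')$ lies between $r(\gamma)$ and $(\gamma'/\gamma)r(\gamma)$.

(d) The monotonicity of $T_\gamma$ gives $\inner{w_\gamma-w}{w_\gamma+v/\mu}\leq0$. Equivalently,
$\norm{2w_\gamma-(w-v/\mu)}\leq\norm{w+v/\mu}$. Hence $2r(\gamma)\leq\norm{w-v/\mu}+\norm{w+v/\mu}$, and the parallelogram law gives the claim.
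\end{proof}

\subsection{An anchored Tseng's forward-backward method for a fixed stepsize}

Suppose that $\gamma L\leq1/2$. Write $T_\gamma+\mu I=T^{\rm b}+T^{\rm f}$, where
\[
T^{\rm b}(p,q):=\gamma C(p)\times(\gamma A)^{-1}(q),\qquad
T^{\rm f}(p,q):=\big(\gamma F(p)+K^*q+\mu p,\ \mu q-Kp\big).
\]
The operator $T^{\rm f}$ is $2$-Lipschitz continuous on $\Omega\times\GG$, and
\[
J_{T^{\rm b}/2}(p,q)=\big(J_{\gamma C/2}(p),\ q-\tfrac12J_{2\gamma A}(2q)\big).
\]

\algbox{
\begin{algorithm}\label{alg:fixed}
{\bf An anchored Tseng's forward-backward method for $0\in T_\gamma(w)+\mu w$}
\end{algorithm}
\begin{itemize}
\item[(0)] Set $z_0=e_0=0\in\HH\times\GG$ and $k\leftarrow0$.
\item[(1)] Let $\widehat z_k=\frac{k}{k+1}z_k$ and $z_k'=P_{\Omega\times\GG}\big(\widehat z_k-\frac{k}{2(k+1)}e_k\big)$, and compute
\begin{align*}
z_{k+1}&=J_{T^{\rm b}/2}\big(\widehat z_k-\tfrac12T^{\rm f}(z_k')\big),\\
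e_{k+1}&=2(\widehat z_k-z_{k+1})+T^{\rm f}(z_{k+1})-T^{\rm f}(z_k').
\end{align*}
\item[(2)] Set $k\leftarrow k+1$ and go to step 1.
\end{itemize}}

The next result is due to \cite{LK,COZ}. A proof that accounts for the projection onto $\Omega$ is given in Appendix \ref{sec:app}.

\begin{proposition}\label{pr:fixed}
For every $k\geq1$ we have $e_k\in T_\gamma(z_k)+\mu z_k$ and $\norm{e_k}\leq4r(\gamma)/k$.
\end{proposition}

\section{A splitting method that tests all stepsizes at once and its iteration complexity}\label{sec:all}

Let $D>0$ and stepsizes $\gamma_0,\dots,\gamma_{m-1}>0$ with $\gamma_jL\leq1/2$ be given. Our goal in this section is to label every $\gamma_j$ as \emph{short} or \emph{long} in such a way that
\begin{align}\label{eq:labels}
\gamma_j\text{ short}\ \Longrightarrow\ r(\gamma_j)<\tfrac32D,\qquad\qquad
\gamma_j\text{ long}\ \Longrightarrow\ r(\gamma_j)>\tfrac12D.
\end{align}
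Let $\mathbb B:=\{w\in\HH\times\GG\;|\;\norm w\leq D\}$. For each index $j$, the method keeps a point $w_j\in\mathbb B$, a measure of progress $\pi_j$, and two running sums $G_j$ and $\sigma_j$. The set $\mathcal A$ contains the indices that have no label yet.

\algbox{
\begin{algorithm}\label{alg:all}
{\bf A splitting method for testing $m$ stepsizes simultaneously}
\end{algorithm}
\begin{itemize}
\item[(0)] Set $\beta=36\sqrt\mu$, $\mathcal A=\{0,\dots,m-1\}$, and $w_j=G_j=0$, $\pi_j=\sigma_j=0$ for all $j$.
\item[(1)] For $j\in\mathcal A$, let $\omega_j=e^{-\beta\pi_j}/\sum_{i\in\mathcal A}e^{-\beta\pi_i}$. Find $\gamma>0$ such that
\begin{align}\label{eq:median}
\sum_{j\in\mathcal A}\omega_js_j=\frac12,\qquad\text{where}\quad s_j=\frac{\gamma}{\gamma+\gamma_j},
\end{align}
and set $u=2\sum_{j\in\mathcal A}\omega_j(1-s_j)w_j$ and $u'=2\sum_{j\in\mathcal A}\omega_js_jw_j$.
\item[(2)] Let $(\widehat x,\widehat y)=\XX u$, $(\widehat b,\widehat a)=\YY u'$ and $x'=P_\Omega(\widehat x)$. Compute
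\begin{align}\label{eq:step}
\begin{aligned}
&x=J_{\gamma C}\big(\widehat x+\widehat b-\gamma F(x')\big),\qquad y=J_{\gamma A}(\widehat y+\widehat a),\qquad \xi=(x,y),\\
&g=\YY u'+\XX u-\xi+\big(\gamma F(x)-\gamma F(x'),\,0\big).
\end{aligned}
\end{align}
Set $h=(\norm{\xi-\XX u}^2+\mu D^2)^{1/2}$ and define the affine functions
\[
U(w)=\inner{g}{\xi-\XX w},\qquad V(w)=-\inner{\YY w}{\xi}-\tfrac54\mu D^2 .
\]
\item[(3)] For $j\in\mathcal A$, let $\Psi_j=(1-s_j)U+s_jV$ and $\lambda_j=\big(-\Psi_j(w_j)\big)_+/(9h^2)$, and update
\begin{align*}
&w_j\leftarrow P_{\mathbb B}(w_j+\lambda_j\nabla\Psi_j), &&\pi_j\leftarrow\pi_j+\lambda_j^2,\\
&G_j\leftarrow G_j+\lambda_j\nabla\Psi_j, &&\sigma_j\leftarrow\sigma_j+\lambda_js_j.
\end{align*}
\item[(4)] Remove from $\mathcal A$ every $j$ with $\pi_j>1/(9\mu)$. Label its stepsize \emph{short} if $\norm{G_j}\leq2\mu D\sigma_j$, and \emph{long} otherwise. If $\mathcal A=\emptyset$, {\bf terminate}. Otherwise go to step 1.
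\end{itemize}}

\noindent{\bf Remarks.}
\begin{enumerate}
\item The sum in \eqref{eq:median} is continuous and increasing in $\gamma$. So \eqref{eq:median} has a unique root, which lies between the smallest and the largest $\gamma_j$. In particular $\gamma L\leq1/2$. Moreover, $u$ and $u'$ are convex combinations of the $w_j$, so they belong to $\mathbb B$.
\item The oracles are used only in step 2, where $\nabla U$ and $\nabla V$ are also formed, once for all $j$. The other steps take $\OO(m)$ vector operations and the solution of one scalar equation.
\item The stepsize $\gamma$ is a smoothed weighted median of the candidates. Candidates much larger than $\gamma$ are updated with $U$, and they determine the primal part $\XX u$ of the query. Candidates much smaller than $\gamma$ are updated with $V$, and they determine the dual part $\YY u'$. Neither $U(u)$ nor $V(u')$ need be negative, but their sum is. Thus the candidates make progress on average, even if none of them is close to $\gamma$.
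\end{enumerate}

The next lemma describes a single iteration. The points $w_j$ are taken before the update in step 3.

\begin{lemma}\label{lm:step}
At every iteration of \emph{Algorithm \ref{alg:all}}, the following hold for all $j\in\mathcal A$:
\begin{itemize}
\item[\emph{(a)}] $\Psi_j(w_{\gamma_j})\geq s_j\,\mu\,\big(r(\gamma_j)^2-\frac54D^2\big)$;
\item[\emph{(b)}] $\norm{\nabla\Psi_j}\leq3h$;
\item[\emph{(c)}] $0\leq\lambda_j\leq1/\sqrt\mu$;
\item[\emph{(d)}] $\sum_{i\in\mathcal A}\omega_i\lambda_i\geq1/72$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:step} and the definition of the resolvent, $g\in\gamma M(\xi)$. Let $\Delta:=\norm{\xi-\XX u}$. Since $x\in\dom C\subset\Omega$, we have
\[
\gamma\norm{F(x)-F(x')}\leq\tfrac12\norm{x-x'}\leq\tfrac12\norm{x-\widehat x}\leq\tfrac12\Delta.
\]
The definition of $g$ then gives
\begin{align}\label{eq:basic}
\inner{g-\YY u'}{\xi-\XX u}\leq-\tfrac12\Delta^2,\qquad \norm{g-\YY u'}\leq\tfrac32\Delta.
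\end{align}

(a) Write $w^*:=w_{\gamma_j}$. By Lemma \ref{lm:path}(b) and the monotonicity of $M$,
\[
\inner{g/\gamma-\YY w^*/\gamma_j}{\xi-\XX w^*}\geq0 .
\]
We multiply by $\gamma(1-s_j)=\gamma_js_j$ and use $\inner{\YY w^*}{\XX w^*}=-\mu r(\gamma_j)^2$. The result is
\[
(1-s_j)U(w^*)-s_j\inner{\YY w^*}{\xi}\geq s_j\mu\, r(\gamma_j)^2,
\]
which is (a).

(b) Lemma \ref{lm:path}(a) gives
\[
\nabla U=-\XX^*g=\mu u'-\XX^*(g-\YY u'),\qquad
\nabla V=-\YY^*\xi=\mu u-\YY^*(\xi-\XX u).
\]
By \eqref{eq:basic}, both vectors have norm at most
$\mu D+\frac94\Delta\leq(\mu+\frac{81}{16})^{1/2}h\leq3h$. The same bound holds for their convex combination $\nabla\Psi_j$.

(c) We have $\Delta\leq h$, $D\leq h/\sqrt\mu$ and $\norm g\leq\frac32(D+\Delta)$. So, for $w\in\mathbb B$,
\begin{align*}
-U(w)&=-\inner{g}{\xi-\XX u}-\inner{\nabla U}{w-u}\leq\tfrac32(D+h)h+6Dh\leq9h^2/\sqrt\mu,\\
-V(w)&=-\inner{\nabla V}{w}+\tfrac54\mu D^2\leq3Dh+\tfrac54h^2\leq9h^2/\sqrt\mu .
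\end{align*}
Hence $-\Psi_j(w_j)\leq9h^2/\sqrt\mu$.

(d) Since $U$ and $V$ are affine, step 1 gives $\sum_{i\in\mathcal A}\omega_i\Psi_i(w_i)=\frac12\big(U(u)+V(u')\big)$. By Lemma \ref{lm:path}(a), \eqref{eq:basic} and $u,u'\in\mathbb B$,
\begin{align*}
U(u)+V(u')&=\inner{g-\YY u'}{\xi-\XX u}+\mu\inner{u'}{u}-\tfrac54\mu D^2\\
&\leq-\tfrac12\Delta^2-\tfrac14\mu D^2\leq-\tfrac14h^2 .
\end{align*}
Therefore $\sum_{i\in\mathcal A}\omega_i\lambda_i\geq(h^2/8)/(9h^2)=1/72$.
\end{proof}

\begin{proposition}{\bf (correctness of the labels)}\label{pr:labels}
Every label assigned by \emph{Algorithm \ref{alg:all}} satisfies \eqref{eq:labels}.
\end{proposition}
\begin{proof}
Fix an index $j$ that receives a label, and let $w\in\mathbb B$. Consider an iteration with $j\in\mathcal A$, and let $w_j^+$ be the updated point. By the definition of $\lambda_j$, we have $\lambda_j\Psi_j(w_j)=-9h^2\lambda_j^2$. Using Lemma \ref{lm:step}(b) and $h^2\geq\mu D^2$, we obtain
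\begin{align*}
\norm{w_j^+-w}^2&\leq\norm{w_j-w}^2+2\lambda_j\big(\Psi_j(w_j)-\Psi_j(w)\big)+9h^2\lambda_j^2\\
&\leq\norm{w_j-w}^2-2\lambda_j\Psi_j(w)-9\mu D^2\lambda_j^2 .
\end{align*}
Let $\overline\Psi$ be the sum of the affine functions $\lambda_j\Psi_j$ over all iterations up to the removal of $j$. Let $\pi_j$, $G_j$ and $\sigma_j$ have their final values. Then $\nabla\overline\Psi=G_j$, and $\sigma_j>0$ because $\pi_j>0$. Summing the last inequality gives
\[
2\overline\Psi(w)\leq\norm w^2-9\mu D^2\pi_j<0\qquad\forall w\in\mathbb B .
\]
Maximizing over $\mathbb B$, we find $\overline\Psi(0)+D\norm{G_j}<0$.

Put $r:=r(\gamma_j)$. Summing Lemma \ref{lm:step}(a) with the weights $\lambda_j$, we get
\[
\sigma_j\mu\big(r^2-\tfrac54D^2\big)\leq\overline\Psi(w_{\gamma_j})\leq\overline\Psi(0)+r\norm{G_j}<(r-D)\norm{G_j}.
\]
With $t:=\norm{G_j}/(\mu\sigma_j)$, this can be written as
\[
(r-D)^2-\tfrac14D^2<(r-D)(t-2D).
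\]
If the label is short, then $t\leq2D$. In this case $r\geq D$ makes the right-hand side nonpositive, and so forces $r<\frac32D$. If the label is long, then $t>2D$, and $r\leq D$ forces $r>\frac12D$ in the same way.
\end{proof}

\begin{theorem}{\bf (iteration complexity of Algorithm \ref{alg:all})}\label{th:all}
\emph{Algorithm \ref{alg:all}} labels all $m$ stepsizes in accordance with \eqref{eq:labels} in at most
\[
1+\frac{1152}{\mu}+\frac{288\ln m}{\sqrt\mu}
\]
iterations.
\end{theorem}
\begin{proof}
By Proposition \ref{pr:labels}, we only have to count iterations. Let $\kappa:=1/72$, so that $2\beta\kappa=\sqrt\mu$. For $0\leq\lambda\leq1/\sqrt\mu$, the number $\beta(2\kappa\lambda-\kappa^2)$ is at most $\beta\lambda^2$ and at most $1$. Hence
\[
1-e^{-\beta\lambda^2}\geq\tfrac12\min\{\beta\lambda^2,1\}\geq\tfrac12\beta(2\kappa\lambda-\kappa^2).
\]
Together with Lemma \ref{lm:step}(c) and (d), this yields
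\[
\sum_{j\in\mathcal A}\omega_je^{-\beta\lambda_j^2}\leq1-\tfrac12\beta\kappa^2 .
\]
Step 3 multiplies the potential $\sum_{j\in\mathcal A}e^{-\beta\pi_j}$ by the left-hand side, and step 4 does not increase it. The initial value of the potential is $m$. If $\mathcal A\neq\emptyset$ after $k$ iterations, then some $j\in\mathcal A$ has $\pi_j\leq1/(9\mu)$. Therefore
\[
e^{-\beta/(9\mu)}\leq m\,e^{-k\beta\kappa^2/2},
\]
that is, $k\leq1152/\mu+288\ln m/\sqrt\mu$.
\end{proof}

\section{A four-operator splitting method with purely primal iteration complexity}\label{sec:main}

We now use Algorithm \ref{alg:all} to select a stepsize, and Algorithm \ref{alg:fixed} to produce the certificate \eqref{eq:crit}.

\algbox{
\begin{algorithm}\label{alg:main}
{\bf A four-operator splitting method for (\ref{eq:mip})}
\end{algorithm}
\begin{itemize}
\item[(0)] Let $d,\rho,\epsilon>0$ and an integer $m\geq1$ be given. With $N$ as in \eqref{eq:N}, set
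\[
\mu=\frac1N,\qquad D=5d,\qquad \gamma_j=\frac{2\mu d^2}{2^j\epsilon}\quad(j=0,\dots,m-1).
\]
\item[(1)] Call Algorithm \ref{alg:all} to label $\gamma_0,\dots,\gamma_{m-1}$.
\item[(2)] If no stepsize is short, report \emph{failure} and {\bf terminate}. Otherwise let $j$ be the smallest index with $\gamma_j$ short, and set $\gamma=\gamma_{\max\{j-1,0\}}$.
\item[(3)] Run $k=\lceil120N\rceil$ iterations of Algorithm \ref{alg:fixed} with stepsize $\gamma$. Output the quadruple $(x,y,a,b)$ determined by \eqref{eq:graph} with $w=z_k$ and $v=e_k-\mu z_k$.
\end{itemize}}

By \eqref{eq:N}, we have $\mu\leq1/2$ and $\gamma_0L\leq1/2$. So the requirements of both subroutines are met.

\begin{theorem}{\bf (pointwise iteration complexity of Algorithm \ref{alg:main})}\label{th:main}
\emph{Algorithm \ref{alg:main}} performs at most
\[
2+1272\,N+288\sqrt N\,\ln m
\]
iterations of its subroutines. Moreover:
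\begin{itemize}
\item[\emph{(a)}] It does not report failure if $2^{m-1}\geq dR/\epsilon$ for some admissible $R$.
\item[\emph{(b)}] Unless it reports failure, its output is a $(\rho,\epsilon)$-solution with $\norm x\leq16d$ and $\norm{Kx-y}\leq16d/N$.
\item[\emph{(c)}] If in addition \eqref{eq:mip} has a solution of norm at most $d$ with multiplier $a^*$, then
\[
\norm{K^*a+b}\leq8\max\left\{\frac{\norm{a^*}}{N},\frac{\epsilon}{d}\right\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The iteration count follows from Theorem \ref{th:all} and step 3.

(a) Take a quadruple satisfying \eqref{eq:R}, and apply Lemma \ref{lm:path}(d) to the corresponding pair \eqref{eq:graph}. The assumption on $m$ means that $\gamma_{m-1}R\leq2\mu d$. Hence
\[
r(\gamma_{m-1})^2\leq2d^2+\gamma_{m-1}^2R^2/\mu^2\leq6d^2<(D/2)^2 .
\]
By \eqref{eq:labels}, $\gamma_{m-1}$ is not long, so it is short.

(b) Let $j$ be the index chosen in step 2. If $j=0$, then $r(\gamma)<\frac32D$. If $j\geq1$, then $\gamma=2\gamma_j$ is long, and Lemma \ref{lm:path}(c) gives $r(\gamma)\leq2r(\gamma_j)<3D$. In both cases,
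\begin{align}\label{eq:cases}
r(\gamma)<15d,\qquad\text{and either}\quad\gamma=\gamma_0\quad\text{or}\quad r(\gamma)>\tfrac52d .
\end{align}
Proposition \ref{pr:fixed} shows that $v\in T_\gamma(w)$, which gives the inclusions in \eqref{eq:crit}. It also shows that
\[
\norm{v+\mu w}\leq60d/k\leq\mu d/2 .
\]
Since $T_\gamma+\mu I$ is $\mu$-strongly monotone, it follows that $\norm{w-w_\gamma}\leq d/2$. Consequently,
\begin{align}\label{eq:wv}
\norm x\leq\norm w\leq\tfrac{31}{2}d,\qquad \norm{Kx-y}\leq\norm v\leq16\mu d\leq\rho .
\end{align}

Now let $u\in\HH$ with $\norm u\leq d$, and put $t:=\norm w/d$. By \eqref{eq:graph},
\begin{align*}
\gamma\big(\inner{a}{y-Ku}+\inner{b}{x-u}\big)
&=\inner{v}{w-(u,0)}\\
&=-\mu\inner{w}{w-(u,0)}+\inner{v+\mu w}{w-(u,0)}\\
&\leq\mu d^2\big(-t^2+\tfrac32t+\tfrac12\big).
\end{align*}
The last bracket is always less than $2$, and it is negative for $t\geq2$. If $\gamma=\gamma_0$, the maximum in \eqref{eq:crit} is therefore at most $2\mu d^2/\gamma_0=\epsilon$. If $r(\gamma)>\frac52d$, then $t>2$ and the maximum is negative. By \eqref{eq:cases}, this proves (b).

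(c) By \eqref{eq:graph} and \eqref{eq:wv}, $\norm{K^*a+b}\leq16\mu d/\gamma$. For $\gamma=\gamma_0$ this bound equals $8\epsilon/d$. Otherwise $r(\gamma)>\frac52d$. Let $x^*$ be the given solution. Since $0\in T_\gamma(x^*,\gamma a^*)$, Lemma \ref{lm:path}(d) gives $r(\gamma)^2\leq d^2+\gamma^2\norm{a^*}^2$. Thus $\gamma\norm{a^*}>2d$, and $16\mu d/\gamma\leq8\mu\norm{a^*}$.
\end{proof}

If an admissible $R$ is known, however crude, the choice $m=1+\lceil\log_2(1+dR/\epsilon)\rceil$ gives \eqref{eq:new}. The same number of oracle calls suffices when none is known.

\begin{corollary}\label{cor:unknown}
Run \emph{Algorithm \ref{alg:main}} with $m=m_1,m_2,\dots$ until it does not report failure, where $m_1=\lceil e^{\sqrt N}\rceil$ and $m_{i+1}=m_i^2$. This yields a $(\rho,\epsilon)$-solution, and the total number of iterations is $\OO(N+\sqrt N\Lambda)$ for every admissible $R$.
\end{corollary}
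\begin{proof}
Let $m^*:=1+\log_2(1+dR/\epsilon)$. By Theorem \ref{th:main}(a), the last value of $m$ is at most $\max\{m_1,(m^*)^2\}$. Since $\ln m_i\geq\sqrt N$, run $i$ takes $\OO(\sqrt N\ln m_i)$ iterations. The numbers $\ln m_i$ double, so the total is $\OO(\sqrt N(\ln m_1+\ln m^*))$.
\end{proof}

We next spell out the guarantee for two classes of problems. No constraint qualification is assumed in either.

\begin{corollary}{\bf (convex minimization)}\label{cor:cvx}
Let $A=\partial f_1$, $C=\partial f_2$ and $F=\nabla f_3$, where $f_1$ and $f_2$ are proper, closed and convex, and $f_3$ is convex with $L$-Lipschitz gradient. Suppose that $\Phi:=f_1\circ K+f_2+f_3$ is finite at some point of norm less than $d$. Then \emph{(A3)} holds, and $\OO(N+\sqrt N\Lambda)$ iterations yield $x$ and $y$ with
\[
\norm{Kx-y}\leq\rho,\qquad f_1(y)+f_2(x)+f_3(x)\leq\inf_{\norm u\leq d}\Phi(u)+\epsilon .
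\]
If $f_1$ is Lipschitz continuous with a (possibly unknown) constant $L_0$, then also
\[
\Phi(x)\leq\inf_{\norm u\leq d}\Phi(u)+\epsilon+16L_0d/N.
\]
\end{corollary}
\begin{proof}
Assumption (A3) holds because $\dom\partial f_i$ is dense in $\dom f_i$ for $i=1,2$. The first claim follows from \eqref{eq:crit} and the subgradient inequality. The second follows from the first and $\norm{Kx-y}\leq16d/N$.
\end{proof}

\begin{corollary}{\bf (variational inequalities)}\label{cor:vi}
Let $C=N_X$ and $A=N_Y$, where $X$ and $Y$ are closed and convex. Suppose that
$Z:=\{u\in X\;|\;Ku\in Y,\ \norm u\leq d\}$ contains a point $\bar u$, and let $R\geq\norm{F(\bar u)}$. Then $\OO(N+\sqrt N\Lambda)$ iterations yield $x\in X$ with
\[
\operatorname{dist}(Kx,Y)\leq\rho,\qquad \inner{F(x)}{x-u}\leq\epsilon\quad\forall u\in Z .
\]
\end{corollary}
\begin{proof}
The quadruple $(\bar u,K\bar u,0,F(\bar u))$ satisfies \eqref{eq:R}, so $R$ is admissible. For $u\in Z$, the output satisfies $\inner{a}{y-Ku}\geq0$ and $\inner{b-F(x)}{x-u}\geq0$. Now use \eqref{eq:crit}.
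\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item Corollary \ref{cor:vi} contains conic programming: take $F\equiv c$, a cone $X$ and a singleton $Y$. Then $L=0$ and $R=\norm c$ is known in advance. The bound is $\OO\big(1+d/\rho+(\ln\ln(16+d\norm c/\epsilon))^2\big)$, whether or not there is a duality gap.
\item The outputs remain bounded as $\rho,\epsilon\to0$. By \eqref{eq:crit} and monotonicity, each weak cluster point $\bar x$ satisfies $\inner{v}{\bar x-u}\leq0$ whenever $\norm u\leq d$ and $v\in(K^*AK+B)(u)$. So $\bar x$ solves \eqref{eq:mip} if this sum is maximal monotone and its domain lies in the ball.
\item Our bounds count oracle calls, and we have not optimized the constants. With a known admissible $R$, the method stores $\OO(\log(2+dR/\epsilon))$ vectors. The value of $m_1$ in Corollary \ref{cor:unknown} is only of theoretical interest. Starting from $m_1=\lceil N\rceil$ instead, the storage is polynomial in $N$ and $m^*$, and the number of iterations is still $\OO(N)$ whenever $m^*\leq N^{\OO(1)}$.
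\end{enumerate}

\section{Lower complexity bounds}\label{sec:lower}

In this section $\HH=\GG$ is infinite dimensional, $K=I$, $\Omega=\HH$ and $F_2=0$. A \emph{deterministic method} knows $d$, $\rho$, $\epsilon$, $L$ and $R$. At each call it chooses $z\in\HH$ and $\gamma>0$, as arbitrary functions of the earlier answers, and asks for one of $J_{\gamma A}(z)$, $J_{\gamma C}(z)$ and $F(z)$. At the end it outputs $(x,y)$. It \emph{succeeds} if \eqref{eq:crit} holds for some $a$ and $b$.

\begin{theorem}{\bf (lower bounds for \eqref{eq:mip})}\label{th:lower}
Let $\rho\leq d/8$ and $dR/\epsilon\geq e$. Suppose that a deterministic method succeeds on every instance that satisfies \emph{(A1)} and \emph{(A2)} and has a solution of norm at most $d$ with a multiplier of norm at most $R$. Then on some such instance it makes at least
\begin{align}\label{eq:lower}
\max\left\{\frac{d}{2\rho},\ \frac{Ld^2}{8\epsilon},\ \frac13\ln\ln\frac{dR}{\epsilon}\right\}-1
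\end{align}
calls.
\end{theorem}

We treat the three terms separately. In each case we fix an integer $n\geq1$, assume that the method always stops within $n-1$ calls, and construct an instance on which it fails. The instance is built from orthonormal vectors $c_1,c_2,\dots$, which are chosen while the method runs. In this section $z_i$ denotes $\inner{c_i}{z}$, and likew for other vectors.

\subsection{Proof of Theorem \ref{th:lower}: the first two terms}

Let $s:=d/(2\sqrt n)$, and adopt the convention that $z_0:=s$ for every $z$. Consider two instances:
\begin{itemize}
\item[(i)] $F=0$, $C=N_X$ and $A=N_Y$, where $X$ is defined by the equations $z_i=z_{i-1}$ for odd $i\in\{1,\dots,n\}$, and $Y$ by the same equations for even $i$;
\item[(ii)] $A=C=0$ and $F(z)=\frac L2\sum_{i=1}^n(z_i-z_{i-1})c_i$.
\end{itemize}
In (ii), $F$ is monotone and $L$-Lipschitz continuous, because the shift is nonexpansive. Both instances have the solution $x^*=s\sum_{i\leq n}c_i$, of norm $d/2$, with multiplier $0$.

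After the $k$th query, choose $c_k$ orthogonal to $c_1,\dots,c_{k-1}$ and to the first $k$ queries. The $k$th query then has $z_i=0$ for all $i\geq k$, so its answer depends only on $c_1,\dots,c_k$. Choose the remaining $c_i$ orthogonal to all queries and to the output. Then $x_n=y_n=0$.

In (i), success requires $x\in X$ and $y\in Y$. For $1\leq i\leq n$, let $t_i:=x_i$ if $i$ is odd and $t_i:=y_i$ if $i$ is even. Then $t_1=s$, $t_n=0$, and $|t_i-t_{i-1}|=|x_{i-1}-y_{i-1}|$ for $i\geq2$. Hence $\norm{x-y}\geq s/\sqrt n=d/(2n)$. So the method fails if $n<d/(2\rho)$.

In (ii), we must have $a=0$ and $b=F(x)$. Since $\sum_{i\leq n}b_i=-Ls/2$, we get $\norm b\geq Ld/(4n)$. By monotonicity, the maximum in \eqref{eq:crit} is
\[
\inner{b}{x}+d\norm b\geq\inner{b}{x^*}+d\norm b\geq\tfrac12d\norm b\geq Ld^2/(8n).
\]
So the method fails if $n<Ld^2/(8\epsilon)$. This proves the first two bounds in \eqref{eq:lower}.

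\subsection{Proof of Theorem \ref{th:lower}: the doubly logarithmic term}

Let $n:=\lfloor\frac13\ln\ln(dR/\epsilon)\rfloor$. We may assume that $n\geq1$. Put $\Theta:=16n$. Since $\ln\Theta\leq4^n$ and $16^n\leq\ln(dR/\epsilon)$, we have $\Theta^{4^n}\leq dR/\epsilon$. So the set of slopes
\[
\mathcal T:=\{(\epsilon/d)\,\Theta^t\;|\;t=0,1,\dots,4^n-2\}
\]
is contained in $[\epsilon/d,R]$. We will force the method to perform a binary search in $\mathcal T$.

\medskip
\noindent\emph{The instances.}
Let $\alpha_1=\dots=\alpha_n:=1$ and $\alpha_{n+1}:=\sqrt n$. Fix a vector $\bar c$ of norm $\sqrt{2n}$. An instance is given by orthonormal vectors $c_1,\dots,c_{n+1}$ with $\sum_i\alpha_ic_i=\bar c$, and by slopes $\tau_1>\dots>\tau_{n+1}$ in $\mathcal T$. We take $F=0$, $A=\partial f$ and $C=N_E$, where
\[
f(z):=\max\{0,\tau_1z_1,\dots,\tau_{n+1}z_{n+1}\},\qquad
E:=\{z\;|\;\inner{\bar c}{z}=\sqrt n\,d/2\}.
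\]
Consecutive slopes differ by a factor of at least $\Theta$. Therefore
\begin{align}\label{eq:geom}
\sum_{i\leq l}\tau_i^{-2}\leq2\tau_l^{-2}\qquad(1\leq l\leq n+1).
\end{align}

These instances belong to the class in the theorem. To see this, let $S:=\sum_i\alpha_i/\tau_i\geq\sqrt n/\tau_{n+1}$, and define
\[
x^*:=\frac{\sqrt n\,d}{2S}\sum_i\frac{c_i}{\tau_i}\in E,\qquad a^*:=\frac{\bar c}{S}.
\]
All the pieces $\tau_iz_i$ are active at $x^*$, and $a^*$ is a convex combination of their gradients $\tau_ic_i$. So $a^*\in A(x^*)$, $-a^*\in C(x^*)$ and $\norm{a^*}\leq R$. By \eqref{eq:geom}, $\norm{x^*}\leq d/\sqrt2$.

The resolvent of $C$ is $P_E$, which depends only on $\bar c$. To compute the resolvent of $A$, we minimize $\gamma v+\frac12\norm{y-z}^2$ subject to $v\geq0$ and $\tau_iy_i\leq v$ for all $i$. This gives
\begin{align}\label{eq:prox}
J_{\gamma A}(z)=z-\sum_{i=1}^{n+1}(z_i-v/\tau_i)_+\,c_i,
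\end{align}
where $v$ is the least nonnegative number with $\varphi_{n+1}(v)\leq\gamma$, and
\[
\varphi_l(v):=\sum_{i\leq l}\frac{(z_i-v/\tau_i)_+}{\tau_i}.
\]

\noindent\emph{Revealing the vectors.}
Suppose that $c_1,\dots,c_l$ have been revealed; initially $l=0$. Let $\bar c_l:=\bar c-\sum_{i\leq l}c_i$. We maintain the property that $\bar c_l$ is orthogonal to $c_1,\dots,c_l$ and has squared norm $2n-l$. For $l<n$, to \emph{reveal} the next vector means to set
\[
c_{l+1}:=\frac{\bar c_l}{2n-l}+\Big(1-\frac1{2n-l}\Big)^{1/2}\nu .
\]
Here $\nu$ is a unit vector orthogonal to $\bar c$, to $c_1,\dots,c_l$, and to all queries and outputs produced so far. Then $c_{l+1}$ is a unit vector orthogonal to $c_1,\dots,c_l$, and $\inner{\bar c_l}{c_{l+1}}=1$. So the property is preserved. The last vector is $c_{n+1}:=\bar c_n/\sqrt n$.

Let $z$ be a query or an output produced when $l$ vectors have been revealed, and put $\theta:=\inner{\bar c_l}{z}/(2n-l)$. Then $z_{l+1}=\theta$ and $\inner{\bar c_{l+1}}{z}=(2n-l-1)\theta$. By induction, however the process continues,
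\begin{align}\label{eq:hidden}
z_i=\alpha_i\theta\qquad\forall i>l .
\end{align}

\noindent\emph{Answering the queries.}
Along with $c_1,\dots,c_l$, we fix the slopes $\tau_1,\dots,\tau_l$. We also keep a set $\mathcal I$ of consecutive elements of $\mathcal T$, all smaller than the fixed slopes, from which every later slope will be taken. Initially $\mathcal I=\mathcal T$, and its cardinality always has the form $2^k-1$.

Given a query $(z,\gamma)$ for $J_{\gamma A}$, let $\theta$ be as above and let $\tau$ be the middle element of $\mathcal I$. In each of the following cases, the answer is determined by the data fixed so far.

\smallskip
\emph{Case 1: $\theta\leq0$.} By \eqref{eq:hidden}, the terms with $i>l$ vanish both in \eqref{eq:prox} and in $\varphi_{n+1}$. Nothing new is fixed.

\smallskip
\emph{Case 2: $\theta>0$ and $\varphi_l(0)+\theta/(2\tau)\leq\gamma$.} We replace $\mathcal I$ by its elements larger than $\tau$. Every later slope is then at least $\Theta\tau$, so
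\[
\varphi_{n+1}(0)\leq\varphi_l(0)+\frac{2n\theta}{\Theta\tau}\leq\gamma .
\]
Thus $v=0$, and the answer is $z-\sum_{i\leq l}(z_i)_+c_i-\theta\bar c_l$.

\smallskip
\emph{Case 3: $\theta>0$ and $\varphi_l(0)+\theta/(2\tau)>\gamma$.} We reveal $c_{l+1}$, set $\tau_{l+1}:=\tau$, and replace $\mathcal I$ by its elements smaller than $\tau$. Let $v_0:=\tau\theta/4$. By \eqref{eq:geom},
\[
\varphi_{l+1}(v_0)\geq\varphi_l(0)+\frac\theta\tau-v_0\sum_{i\leq l+1}\tau_i^{-2}\geq\varphi_l(0)+\frac{\theta}{2\tau}>\gamma .
\]
Hence $v>v_0$. For $i>l+1$ we have $\tau_iz_i\leq\sqrt n\,\tau\theta/\Theta\leq v_0$, so these terms vanish on $[v_0,\infty)$. Therefore $v$ and the answer \eqref{eq:prox} depend only on the first $l+1$ vectors and slopes.

\medskip
\noindent\emph{The output fails.}
After at most $n-1$ calls we have $l\leq n-1$ and $\#\mathcal I\geq2^{n+1}-1\geq n+1$. Once the output $(x,y)$ is produced, we reveal the remaining vectors and choose the remaining slopes from $\mathcal I$ in decreasing order. The resulting instance is consistent with all the answers. By \eqref{eq:hidden}, $y_{n+1}=\sqrt n\,y_n$.

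Suppose that the method succeeds. Then $x\in E$. Applying \eqref{eq:crit} with $u=\frac d2c_{n+1}\in E$, we get
\[
f(y)\leq f(u)+\epsilon\leq\tfrac32\tau_{n+1}d .
\]
Hence $y_i\leq f(y)/\tau_i\leq3d/(2\Theta)$ for all $i\leq n$, and so
\[
\inner{\bar c}{y}=\sum_{i\leq n}y_i+ny_n\leq\frac{3nd}{\Theta}=\frac{3d}{16}.
\]
On the other hand, $x\in E$ and $\norm{x-y}\leq d/8$ give
\[
\inner{\bar c}{y}\geq\frac{\sqrt n\,d}{2}-\frac{\sqrt{2n}\,d}{8}>\frac d4 .
\]
This contradiction shows that at least $n$ calls are needed, which completes the proof of Theorem \ref{th:lower}. \qed

\bigskip
\noindent{\bf Remarks.}
\begin{enumerate}
\item The last construction minimizes a polyhedral $R$-Lipschitz convex function over a known hyperplane. So the double logarithm is already necessary in convex minimization, for $d/\rho=8$.
\item In the setting of Theorem \ref{th:lower}, the deterministic oracle complexity of \eqref{eq:crit} is of exact order $N$ whenever $\Lambda=\OO(\sqrt N)$. For fixed $N$ it is of exact order $\Lambda$ as $R\to\infty$. We do not know the exact joint order when $N$ and $\Lambda/\sqrt N$ are both large.
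\end{enumerate}

\appendix
\section{Auxiliary results}\label{sec:app}

\begin{proof}[Proof of Proposition \ref{pr:fixed}]
The inclusion follows from the definition of the resolvent. Fix $k\geq0$ and put
\[
W:=2(k+1)(\widehat z_k-z_{k+1}),\qquad Q:=ke_k,\qquad Q^+:=(k+1)e_{k+1}.
\]
Since $T^{\rm f}$ is $2$-Lipschitz continuous and $z_{k+1}\in\Omega\times\GG$,
\begin{align}\label{eq:lip}
\norm{Q^+-W}\leq2(k+1)\Big\|z_{k+1}-\widehat z_k+\frac{k}{2(k+1)}e_k\Big\|=\norm{Q-W}.
\end{align}
From $(k+1)z_{k+1}=kz_k-W/2$ we get
\[
k(z_{k+1}-z_k)=-z_{k+1}-W/2,\qquad (k+1)(z_{k+1}-z_k)=-z_k-W/2 .
\]
Using monotonicity (which is not needed for $k=0$) and then \eqref{eq:lip}, we obtain
\begin{align*}
0&\leq k(k+1)\inner{e_{k+1}-e_k}{z_{k+1}-z_k}\\
&=\inner{Q}{z_k}-\inner{Q^+}{z_{k+1}}+\tfrac12\inner{Q-Q^+}{W}\\
&\leq\inner{Q}{z_k}-\inner{Q^+}{z_{k+1}}+\tfrac14\norm Q^2-\tfrac14\norm{Q^+}^2 .
\end{align*}
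So the sequence $k\inner{e_k}{z_k}+\frac14k^2\norm{e_k}^2$ is nonincreasing. It starts at $0$, and is therefore nonpositive. For $k\geq1$, monotonicity also gives
\[
\inner{e_k}{z_k}\geq\inner{e_k}{w_\gamma}\geq-r(\gamma)\norm{e_k}.
\]
Hence $\norm{e_k}\leq4r(\gamma)/k$.
\end{proof}

\end{document}
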